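# One Window, One Step: A Short Convergence Proof for FL-Sailer, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

FL-Sailer trains a variational autoencoder (VAE) by federated averaging on a sample of the features. Its main theorem, due to Zhang, Dai, He and Liu, bounds the error by a geometric term, a variance floor and a sampling error. The published proof imports a convergence theorem for federated averaging and a matrix concentration bound. We give a short argument that uses neither: a window of consecutive rounds acts as one inexact gradient step. With its printed constants the theorem is false, and a two-dimensional example shows that both the step-size restriction and the variance floor must change. After these two corrections we prove it for the same class of losses, with at least the stated contraction rate and with no sampling error. The corrected floor is optimal in the worst case up to an absolute constant.

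## 1 Introduction

Single-cell chromatin accessibility data have hundreds of thousands of features and often cannot leave the institution that collected them. FL-Sailer [ZDHL26] therefore samples features by leverage scores and runs federated averaging (FedAvg) on the reduced data. Its main guarantee [ZDHL26, Theorem 5.1] is linear convergence up to a variance floor and an error caused by sampling.

That guarantee is assembled from the FedAvg theorem of Li, Song, Tao and Zhang [LSTZ22], a subspace embedding bound, and a two-way transfer of VAE parameters. We give a direct proof. Our contributions are as follows.

- **A self-contained proof from one estimate.** A single inequality controls local drift, client heterogeneity and gradient noise over a window of rounds. The ordinary descent calculation then finishes the proof.

- **No sampling analysis.** The hypotheses already force the optimal sampled loss to lie below the variance floor. The bound therefore holds for every sampling matrix under which the hypotheses hold.

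- **Two necessary corrections.** We do not prove the printed inequality in full, because it is false. It fails with exact gradients at a step size it permits. With stochastic gradients, its floor is too small by an unbounded factor, even at arbitrarily small step sizes. We replace the step-size restriction and the coefficient of $\sigma^2$, and add no assumption on the losses.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states two lemmas, Section 5 the main theorem, and Section 6 the counterexamples. Appendices A and B contain the entire convergence proof. Appendix C verifies the counterexamples and is not needed for convergence.

## 2 Related Work

### 2.1 The Round-by-Round Paradigm: Existing Analyses of FedAvg

The usual analysis bounds client drift by a recursion over local steps and inserts the result into a one-round descent inequality. See [KKM+20], or [WHJP26] for a recent treatment of smooth losses.

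The closest work is [LSTZ22], which applies this scheme to the semi-smooth losses of [ALS19]. It estimates separately the drift, the inner product of the update with the gradient, the squared update, and the first-order semi-smoothness term. Zhang et al. quote its Theorem 4.7 and add the sampling analysis. We know of no other proof of their theorem. Our counterexamples also apply to the quoted result.

### 2.2 The Time-Window Viewpoint: Tools from Stochastic Approximation

Grouping many small stochastic steps into one larger step is a classical device [BT00]. The nearest form to ours is that of Qiu, Ma and Milzarek [QMM24, Section 3], who study momentum methods asymptotically. We use it in mean square, with constant steps, for local and server updates together.

Windows suit semi-smooth losses because the descent inequality contains the *norm* of the update. Centered noise does not cancel in that term within one round, but it averages out over a window.

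Two further ideas are borrowed. Replacing a Hölder bound by a smooth bound plus a small error follows [DGN14]. Descent under a Polyak–Łojasiewicz inequality is standard [KNS16], including with relative and additive gradient errors [AS20].

## 3 Overview and Problem Setup

### 3.1 Problem Formulation and Notation

Let $\mathcal L\ge 0$ be the original VAE loss, with minimizer $U^*$. Fix the sampling matrix $T$. Let $f_i\ge0$ be the differentiable sampled loss of client $i\in[N]$, and put
$$f=\tilde{\mathcal L}=\sum_i p_if_i,$$
where $(p_i)$ is any probability vector. We write $U^t$ for the server model in the sampled space, which [ZDHL26] calls $\tilde U^t$.

Starting from a fixed $U^0$, FedAvg with $K$ local steps computes
$$W^t_{i,0}=U^t,\qquad W^t_{i,k+1}=W^t_{i,k}-\eta_l\big(\nabla f_i(W^t_{i,k})+\xi^t_{i,k}\big),\qquad U^{t+1}=U^t+\eta_g\sum_ip_i\,(W^t_{i,K}-U^t).$$
Conditionally on all earlier steps, each $\xi^t_{i,k}$ has mean zero and second moment at most $\sigma^2$. FL-Sailer uses $\eta_g=1$. Set
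$$h=K\eta_l\eta_g,\qquad F_t=\mathbb E f(U^t),\qquad \Delta_0=f(U^0)-\inf f .$$

For random vectors $X_i$ indexed by clients, write
$$\|X_i\|_{L^2}=\Big(\sum_ip_i\,\mathbb E\|X_i\|^2\Big)^{1/2}.$$
The same notation applies to vectors that do not depend on $i$. By Jensen's inequality, averaging over clients does not increase this norm.

### 3.2 Federated Assumptions

**Assumption 3.1.** There are constants $a,\alpha\ge0$, $b,\beta>0$ and $0<\tau_1\le\tau_2$ for which the following hold. In (S) and (L), the client $i$ and the points $U,W$ are arbitrary, and $r=\|W-U\|$.

- **(S) Semi-smoothness:**
$$f_i(W)\le f_i(U)+\langle\nabla f_i(U),W-U\rangle+br^2+ar\sqrt{f_i(U)}.$$
- **(L) Semi-Lipschitz gradients:**
$$\|\nabla f_i(W)-\nabla f_i(U)\|^2\le\beta^2r^2+\alpha^2r\max\big\{\sqrt{f_i(U)},\sqrt{f_i(W)}\big\}.$$
- **(N) No critical point:** almost surely every server iterate is *regular*. Here a point $U$ is regular if
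$$\tau_1^2f(U)\le\|\nabla f(U)\|^2\qquad\text{and}\qquad\|\nabla f_i(U)\|^2\le\tau_2^2f_i(U)\quad\text{for all } i.$$

These are the regularity hypotheses of [ZDHL26, Theorem 5.1], listed there in Theorem D.1 and Assumption D.7. They apply to the client losses as well as their average, as in [LSTZ22], from which they are taken. We have kept only the parts we use.

### 3.3 The Published Statement

Under the step-size restriction
$$\eta_l\le\min\Big\{\frac1{\alpha^2K},\ \frac1{100K\tau_2(\alpha+\beta)},\ \frac1{100\sqrt K(\alpha+\beta)}\Big\},\qquad h\le\frac{\tau_1^2}{20b},\tag{1}$$
the published theorem asserts that
$$F_R-\mathcal L(U^*)\le(1-\lambda_1)^R\Delta_0+2\lambda_2+C\epsilon\,\mathcal L(U^*).\tag{2}$$
Here $\epsilon$ is the distortion of $T$ on the row space of the data, and
$$\lambda_1=\frac h4(1-4bh-2a)\tau_1^2,\qquad\lambda_2=(1+a+bh)\frac{h\sigma^2}{10}.$$

## 4 Many Rounds as One Gradient Step: Theoretical Foundations

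**Overview.** Section 4.1 turns (L) into a bound that is affine in the distance. Section 4.2 uses it to show that gradients barely change during a window of total step length about $\theta$. Throughout,
$$M=\beta+\alpha\sqrt{a+\tau_2+\sqrt b}+\frac{8\alpha^2}{\tau_1},\qquad\theta=\frac1{32M},\qquad\varsigma^2=\eta_l\max\{1,\eta_g\}\,\sigma^2 .$$
For Lipschitz gradients ($\alpha=0$), $M$ is the Lipschitz constant $\beta$.

### 4.1 Linearizing the Semi-Lipschitz Condition

**Lemma 4.1 (Affine Gradient Bound).** *For every regular $U$, every $W$ and every $i$,*
$$\|\nabla f_i(W)-\nabla f_i(U)\|\le\frac{\tau_1}{32}\sqrt{f_i(U)}+M\|W-U\|.\tag{3}$$
*Moreover, $f$ satisfies (S) at every regular $U$, both with the constants $(a,b)$ and with the constants $(\tau_1/32,\,M/2)$.*

### 4.2 Freezing the Gradient over a Window

**Lemma 4.2 (Window Lemma).** *Suppose $K\eta_l\le\theta\tau_1/\tau_2$. Let $m\ge1$ satisfy $(m-1)h\le\theta$, and put $H=mh$. Then for every $t$,*
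$$U^{t+m}=U^t-H\big(\nabla f(U^t)+e\big),\qquad\|e\|_{L^2}\le\frac{\|\nabla f(U^t)\|_{L^2}}{10}+\nu,$$
*where*
$$\nu=\frac{\varsigma}{15\sqrt\theta}+\frac{\varsigma}{\sqrt H}.$$

Both lemmas are proved in Appendix A.

## 5 Convergence of the Sampled Model

**Overview.** We apply semi-smoothness once per window. The resulting bound also controls the optimal sampled loss, which removes the sampling term.

**Theorem 5.1 (Convergence of FL-Sailer, Main Result).** *Let Assumption 3.1 hold, and suppose that*
$$K\eta_l\le\frac{\tau_1}{32M\tau_2}\qquad\text{and}\qquad\min\Big\{Mh,\ \frac a{\tau_1}+bh\Big\}\le\frac12.\tag{4}$$
*Then for every $R\ge0$,*
$$F_R\le\underbrace{(1-\Lambda_1)^R\Delta_0}_{\text{optimization error}}+\underbrace{2\Lambda_2}_{\text{variance floor}},\tag{5}$$
*where*
$$\Lambda_1=\frac{h\tau_1^2}{4}\ \ge\ \lambda_1,\qquad\Lambda_2=\frac{4000M}{\tau_1^2}\,\eta_l\max\{1,\eta_g\}\,\sigma^2 .$$
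*In particular, (2) holds with $\Lambda_2$ in place of $\lambda_2$, for every $C\ge0$.*

For FL-Sailer, where $\eta_g=1$, the first condition in (4) implies the second. As in the published statement, the floor is linear in the step size and in $\sigma^2$. Under (4), inequality (2) holds exactly as printed if $\sigma=0$ or if $K\min\{1,\eta_g\}\ge4\cdot10^4M/\tau_1^2$, since then $\Lambda_2\le\lambda_2$. We have not optimized the numerical constants.

*Proof sketch.* **Part A: Descent over windows.** Substituting Lemma 4.2 into (S) and iterating gives $F_R\le(1-\Lambda_1)^RF_0+\Lambda_2$.

**Part B: Removing the sampling term.** Letting $R\to\infty$ gives $\inf f\le\Lambda_2$, so $F_0\le\Delta_0+\Lambda_2$.

The complete proof is in Appendix B.

**Remark 5.2 (Comparison of Step Sizes).** Multiplying the losses and the noise by a constant, and dividing $\eta_l$ by it, leaves the iterates unchanged. Condition (4) is invariant under this rescaling, whereas (1) is not.

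If $\tau_1\ge1$ and $M\le3\tau_1(\alpha+\beta)$, then (4) admits all step sizes that satisfy (1) and $\lambda_1\ge0$. This covers, for example, the case $\tau_1\ge1$ and $\alpha=0$. We do not claim that (4) is the largest valid range.

## 6 Counterexamples

**Overview.** Each correction is needed independently of the other. Both examples use one client and two parameters.

**Proposition 6.1 (Necessity of the Corrections).** *There are VAE losses satisfying Assumption 3.1, with $N=K=\eta_g=1$, $\tilde{\mathcal L}=\mathcal L$ and $\mathcal L(U^*)=0$, that exhibit each of the following.*

1. ***The step-size restriction must change.*** *The gradients are exact, (1) holds and $0<\lambda_1<1$, but $F_R=\Delta_0>0$ for all $R$.*

2. ***The floor must change.*** *For any $\gamma\in(0,1)$ there is a loss with the following property. For every sufficiently small $\eta_l$, both (1) and (4) hold, $0<\lambda_1<1$, and some admissible noise gives $2\lambda_2\le\gamma$ but $F_R=1$ for all $R$. Here $\Lambda_2$ is an absolute constant.*

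Thus (2) fails for every $R\ge1$ in the first case and for all large $R$ in the second. The second case also shows that no constant multiple of $\lambda_2$ is a valid floor, and that $\Lambda_2$ is attained up to an absolute constant. The construction is in Appendix C.

## 7 Conclusion

FL-Sailer converges because a window of federated rounds is one gradient step with a small relative error and averaged noise. This gives the corrected guarantee without a drift recursion, an imported FedAvg theorem or matrix concentration. Feature sampling enters only through the regularity constants of the sampled loss.

## Appendix A. Proofs of the Window Estimates

### A.1 Proof of Lemma 4.1

Put $r=\|W-U\|$ and $\ell=a+\tau_2+\sqrt b$. By (S) and the regularity of $U$,
$$f_i(W)\le f_i(U)+(a+\tau_2)r\sqrt{f_i(U)}+br^2\le\big(\sqrt{f_i(U)}+\ell r\big)^2 .$$
Therefore
$$\|\nabla f_i(W)-\nabla f_i(U)\|\le\beta r+\alpha\sqrt\ell\,r+\alpha\sqrt r\,f_i(U)^{1/4}\le\frac{\tau_1}{32}\sqrt{f_i(U)}+Mr,$$
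where the first step uses (L) and subadditivity of the square root, and the second uses $xy\le\frac{\tau_1}{32}x^2+\frac8{\tau_1}y^2$.

Integrating (3) along the segment from $U$ to $W$ gives (S) for $f_i$ with the constants $(\tau_1/32,M/2)$. Either version of (S) passes to $f$ by averaging, since $\sum_ip_i\sqrt{f_i}\le\sqrt f$. ∎

Applying (3) at $U^0$ shows that the gradients grow at most linearly. By induction all iterates are square-integrable, so every expectation below is finite.

### A.2 Proof of Lemma 4.2

Write $U=U^t$ and $g=\|\nabla f(U)\|_{L^2}$. By (N),
$$\big\|\sqrt{f_i(U)}\big\|_{L^2}=\sqrt{F_t}\le\frac g{\tau_1},\qquad\|\nabla f_i(U)\|_{L^2}\le\frac{\tau_2}{\tau_1}\,g.\tag{6}$$
Let $E$ be the largest change of gradient in the window:
$$E=\max_{0\le j<m,\ 0\le k<K}\big\|\nabla f_i(W^{t+j}_{i,k})-\nabla f_i(U)\big\|_{L^2}.$$

Martingale differences are orthogonal. Hence the total noise of $n$ consecutive local steps has $L^2$ norm at most $\sigma\sqrt n$, before or after averaging over clients. Summing the server updates gives, for $0\le j\le m$,
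$$\big\|U^{t+j}-U+jh\nabla f(U)\big\|_{L^2}\le jhE+\eta_g\eta_l\sigma\sqrt{jK}\le jhE+\varsigma\sqrt{jh}.\tag{7}$$

Now let $j<m$ and $k<K$. Then
$$\begin{aligned}
\|U^{t+j}-U\|_{L^2}&\le\theta(g+E)+\varsigma\sqrt\theta,\\
\|W^{t+j}_{i,k}-U^{t+j}\|_{L^2}&\le K\eta_l\Big(\frac{\tau_2}{\tau_1}g+E\Big)+\eta_l\sigma\sqrt K\le\theta(g+E)+\varsigma\sqrt\theta .
\end{aligned}$$
The first line follows from (7) and $jh\le\theta$. The second follows by summing the local updates and using (6) and $K\eta_l\le\theta\tau_1/\tau_2\le\theta$.

Add these two distances and apply (3) and (6):
$$E\le\frac g{32}+2M\big(\theta(g+E)+\varsigma\sqrt\theta\big)=\frac{3g}{32}+\frac E{16}+\frac{\varsigma}{16\sqrt\theta}.$$
Hence $E\le g/10+\varsigma/(15\sqrt\theta)$. Take $j=m$ in (7) and divide by $H$. ∎

## Appendix B. Proof of Theorem 5.1

If $f$ vanishes at every regular point, then $F_R=\Delta_0=0$ and the theorem is trivial. Assume otherwise.

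### B.1 Part A: Descent over Windows

**Step 1: Choosing the window.** Let $m_0=\lceil\theta/h\rceil$ and $H_0=m_0h$, so that $\theta\le H_0<\theta+h$. By Lemma 4.1, $f$ satisfies (S) at regular points with constants $(a',b')$ such that
$$\frac{a'}{\tau_1}+b'H_0\le\frac12.\tag{8}$$
Indeed, if $Mh\le1/2$, take $(\tau_1/32,M/2)$, for which the left side is at most $\frac1{32}+\frac1{64}+\frac14$. Otherwise $m_0=1$, and $(a,b)$ works by (4).

At a regular $U$ with $f(U)>0$, (S) and (8) give
$$0\le f\big(U-H_0\nabla f(U)\big)\le f(U)-\frac{H_0}2\|\nabla f(U)\|^2\le\Big(1-\frac{H_0\tau_1^2}2\Big)f(U).$$
Thus $m_0\Lambda_1=H_0\tau_1^2/4\le1/2$.

**Step 2: One window.** Let $1\le m\le m_0$, so that Lemma 4.2 applies with $H=mh\le H_0$. Put $g=\|\nabla f(U^t)\|_{L^2}$ and $\delta=g/10+\nu$. Then
$$\begin{aligned}
\frac{F_{t+m}-F_t}{H}&\le-g^2+g\delta+a'\sqrt{F_t}\,(g+\delta)+b'H(g+\delta)^2\\
&\le-g^2+g\delta+\tfrac12(g+\delta)^2\\
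&=-\tfrac14g^2+25\nu^2-\tfrac12\big(\tfrac3{10}g-7\nu\big)^2,
\end{aligned}$$
where the first step uses (S) and Cauchy–Schwarz, the second uses $\tau_1\sqrt{F_t}\le g\le g+\delta$ and (8), and the third substitutes the value of $\delta$.

Since $H\le H_0$ and $\theta\le H_0$,
$$25H\nu^2=25\varsigma^2\Big(1+\tfrac1{15}\sqrt{H/\theta}\Big)^2\le\frac{256}{9}\,\frac{\varsigma^2H_0}{\theta}\le1000M\varsigma^2H_0=m_0\Lambda_1\Lambda_2 .$$
Together with $g^2\ge\tau_1^2F_t$, this yields
$$F_{t+m}\le(1-m\Lambda_1)F_t+m_0\Lambda_1\Lambda_2\qquad(1\le m\le m_0).\tag{9}$$

**Step 3: Iteration.** We claim that
$$F_R\le(1-\Lambda_1)^RF_0+\Lambda_2.\tag{10}$$
By Step 1 and Bernoulli's inequality, $0\le1-m\Lambda_1\le(1-\Lambda_1)^m$ for $m\le m_0$. So (10) is trivial for $R=0$ and follows from (9) with $t=0$ for $1\le R\le m_0$. With $m=m_0$, inequality (9) reads
$$F_{R+m_0}-\Lambda_2\le(1-m_0\Lambda_1)(F_R-\Lambda_2),$$
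which carries (10) from $R$ to $R+m_0$.

### B.2 Part B: Removing the Sampling Term

Since $\inf f\le F_R$ for every $R$, letting $R\to\infty$ in (10) gives $\inf f\le\Lambda_2$. Substituting $F_0=\Delta_0+\inf f$ into (10) proves (5). The last assertion of the theorem follows from $\lambda_1\le\Lambda_1\le1/2$ and $\mathcal L(U^*)\ge0$. ∎

**Remark B.1 (Finite Horizons).** The sampling term reappears if (N) is assumed only for $t<R$. Provided $f(U^0)>0$, Part A still gives
$$F_R\le(1-\Lambda_1)^R\Delta_0+\Lambda_2+\inf f .$$
One half of the transfer argument of [ZDHL26, Appendix D.3] then suffices, under the conventions used there:

- $T$ is a $(1\pm\epsilon)$-embedding of the row space of the data;
- decoder means lie in that row space;
- models may be composed with linear maps.

Starting from $U^*$, let the encoder first recover $x$ linearly from $xT$, and multiply the decoder mean by $T$. Both KL terms are unchanged, and the squared reconstruction error grows by a factor of at most $1+\epsilon$. Hence $\inf f\le(1+\epsilon)\mathcal L(U^*)$. This gives (2) with $C=1$ and $\Lambda_2$ in place of $\lambda_2$.

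## Appendix C. Proof of Proposition 6.1

We twist a quadratic near two points so that the descent direction at each points to the other. Below, $c_0\in(0,1)$ is a sufficiently small absolute constant and $C_0$ a sufficiently large one. All $O(\cdot)$ constants are absolute.

**Step 1: The loss.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/3,\infty)$. For $|\vartheta|\le\pi$, let $\Psi_\vartheta$ rotate each $v\in\mathbb R^2$ through the angle $\vartheta\chi(\|v\|)$. This is a diffeomorphism with inverse $\Psi_{-\vartheta}$. Its first two derivatives are bounded uniformly in $\vartheta$.

Let $\kappa>0$ and $\gamma\in(0,1)$. Choose unit vectors $P,Q$ with $\|P-Q\|=\gamma$. On the disc of radius $\gamma/3$ about each $Z\in\{P,Q\}$, put
$$\Phi(w)=Z+\gamma\,\Psi_{\vartheta_Z}\big((w-Z)/\gamma\big),$$
and let $\Phi$ be the identity elsewhere. Define
$$f(w)=\kappa\|\Phi(w)\|^2 .$$
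Then $\min f=f(0)=0$ and $f(P)=f(Q)=\kappa$. We have $\nabla f=2\kappa\,D\Phi^\top\Phi$, and $D\Phi(Z)$ is the rotation through $\vartheta_Z$. So the two angles can be chosen to make
$$\nabla f(P)=-\nabla f(Q)=\frac{2\kappa}\gamma(P-Q).\tag{11}$$

**Step 2: Regularity.** Both $D\Phi$ and its inverse are $O(1)$. Hence every point is regular, with $\tau_1=c_0\sqrt\kappa$ and $\tau_2=C_0\sqrt\kappa$.

The function $\psi(w)=f(w)-\kappa\|w\|^2$ is supported in the two discs. These lie in the annulus $2/3\le\|w\|\le4/3$, and $\Phi$ maps each to itself. Also $\|\nabla\psi\|=O(\kappa)$ and $\|\nabla^2\psi\|=O(\kappa/\gamma)$. We claim that (S) and (L) hold with either set of constants:
$$\begin{aligned}
&\text{(I)}&&a=C_0\sqrt\kappa,\quad b=\beta=C_0\kappa,\quad\alpha^2=C_0\kappa^{3/2}/\gamma;\\
&\text{(II)}&&a=\alpha=0,\quad b=\beta=C_0\kappa/\gamma.
\end{aligned}$$

Set (II) follows from the Hessian bound. For (I), put $r=\|W-U\|$. The quadratic part of $f$ is covered by $b$ and $\beta$, and $\psi$ contributes only if $U$ or $W$ lies in a disc. In that case
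$$\|\Phi(U)\|+r\ge\tfrac23\qquad\text{and}\qquad\max\big\{\sqrt{f(U)},\sqrt{f(W)}\big\}\ge\tfrac23\sqrt\kappa .$$
By the first inequality, the first-order Taylor remainder of $\psi$ at $U$ is
$$O(\kappa r)=O\big(\sqrt\kappa\,r\sqrt{f(U)}+\kappa r^2\big),$$
which gives (S). The second inequality, together with $\|\nabla\psi(W)-\nabla\psi(U)\|^2\le O(\kappa)\cdot O(\kappa r/\gamma)$, gives (L).

**Step 3: Realization as a VAE.** Take two cells $x=c\mathbf 1\in\{0,1\}^d$, where $c\in\{0,1\}$ is the batch label. All columns of the data matrix are equal, so leverage score sampling at any rate is an exact isometry on the row space.

Let the encoder always output the standard Gaussian prior. Let the Gaussian decoder have mean
$$\Big(c+\sqrt{\tfrac{\kappa}{(1+\lambda)d}}\;\|\Phi(w)\|\Big)\mathbf 1,$$
multiplied by $T$ in the sampled model. Here $\lambda$ is the invariance weight of [ZDHL26].

Both KL terms vanish, and $(1+\lambda)$ times the squared reconstruction error is $f(w)$. Thus $\mathcal L=\tilde{\mathcal L}=f$. The architectural Assumptions C.4 and C.5 of [ZDHL26] also hold, because the encoder is constant, the decoder ignores the latent variable, and the two batch means differ by a fixed nonzero vector.

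**Step 4: A two-point trap.** Let $N=K=\eta_g=1$ and $U^0=P$, and suppose that $q=2\kappa\eta_l/\gamma\le1$. At $P$ and $Q$, let the gradient oracle return $\nabla f/q$ with probability $q$ and $0$ otherwise. Elsewhere let it be exact. This oracle is unbiased, and its variance is at most
$$4\kappa^2(1/q-1)\le2\kappa\gamma/\eta_l .$$
By (11), each step either stays in place or moves to the other point of $\{P,Q\}$. Therefore $F_R=\Delta_0=\kappa$ for all $R$.

*Part 1.* Use the constants (I). Let $\eta_l=\tau_1^2/(20b)=c_0^2/(20C_0)$ and $\gamma=2\kappa\eta_l$. Then $q=1$, so the gradients are exact. As $\kappa\to0$, the step size stays fixed while $\gamma,a,b,\alpha,\beta,\tau_1,\tau_2$ all tend to zero. Hence (1) holds and $0<\lambda_1<1$ for small $\kappa$.

*Part 2.* Use the constants (II) with $\kappa=1$, and take $\sigma^2=2\gamma/\eta_l$. For all sufficiently small $\eta_l$, we have $q\le1$, both (1) and (4) hold, $0<\lambda_1<1$, and
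$$2\lambda_2=\tfrac25(1+b\eta_l)\gamma\le\gamma .$$
Finally $M=C_0/\gamma$, so $\Lambda_2=8000\,C_0/c_0^2$. ∎
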